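# Mixed Variational Inequalities, Generalized Mixed Equilibrium Problems and the Curl of Planar Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the monotone bifunction in a generalized mixed equilibrium problem can be absorbed into the other two terms, a continuous mapping and a convex function. On open convex subsets of a Hilbert space, this is always possible if and only if the dimension is at most two. In the plane, the new mapping can be taken to be the negative of a monotone mapping, but it cannot always be taken monotone. The main tool is an exact description of the curls of planar monotone mappings.

*2010 Mathematics Subject Classification.* Primary 47H05; Secondary 47J20, 26B25.

*Keywords.* equilibrium problem; mixed variational inequality; monotone mapping; subdifferential; curl.

## 1. Introduction

The equilibrium problem of Blum and Oettli [4] is given by a monotone bifunction $F$. In the generalized mixed problems treated by Guo and Sun [10], one adds a continuous monotone mapping and a convex function. Their convergence proof begins by absorbing these two terms into $F$. They also list the case $F=0$, the mixed variational inequality of Browder type. This suggests the reverse question: *can $F$ be absorbed into the continuous mapping and the convex function?* Equivalently, is the monotone operator associated with $F$ the sum of a continuous mapping and a convex subdifferential?

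The answer depends on the dimension. On an open convex subset of the plane, every such operator becomes a subdifferential after a *continuous monotone* mapping is added to it. The same holds on a closed convex set if the functions $F(x,\cdot)$ have a common Lipschitz constant. In every dimension greater than two, there is a bifunction for which no continuous correction works on any open set. The planar result follows from a sharp existence theorem: a function $\omega$ on an open convex set is the curl of a monotone mapping with values in a convex body $K$ if and only if $\int\omega^2\le 4\operatorname{area}(K)$. Under strict inequality, the mapping can be chosen continuous.

Asplund [3] split a monotone operator into a subdifferential and an acyclic part; see also [5]. That decomposition does not make the second part continuous. Shugart [14] gave two acyclic operators whose sum is a gradient. Zajíček [16] and Veselý [15] described where a monotone operator can be multivalued, whereas our question requires a convex function that reproduces the values there up to translation. The closest result we know is that of Bourgain and Brezis [6], by which a square integrable function in the plane is locally the curl of a continuous field. Their field also has square integrable derivatives, which we do not claim. It need not be monotone, however, and so it does not yield a convex potential. We borrow their use of duality, and replace the Sobolev inequality by a nonsymmetric version of Serre's planar determinant inequality [13].

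Section 2 fixes the notation and supplies the lemmas, including the determinant inequality. Section 3 contains the planar theorems, the counterexamples and three corollaries.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty and convex. Given $F:C\times C\to\mathbb R$, $A:C\to H$ and a convex function $\varphi:C\to\mathbb R$, we write $GMEP(F,A,\varphi)$ for the set of $p\in C$ such that
$$F(p,y)+\langle Ap,y-p\rangle+\varphi(y)-\varphi(p)\ge0,\quad\forall y\in C.\tag{2.1}$$
For $F=0$, this is the mixed variational inequality. We use the standard conditions:

(A1) $F(x,x)=0$ for all $x\in C$;

(A2) $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for all $x,y,z\in C$;

(A4) $F(x,\cdot)$ is convex and weakly lower semicontinuous for all $x\in C$.

The operator associated with $F$ is (see [2])
$$M_Fx=\{q\in H:F(x,y)\ge\langle q,y-x\rangle,\ \forall y\in C\},\quad x\in C.$$
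For $F(x,y)=\varphi(y)-\varphi(x)$, it is the subdifferential $\partial\varphi$ relative to $C$. A mapping $m$ is *monotone* if $\langle m(x)-m(y),x-y\rangle\ge0$ for all $x,y$. No continuity is implied. By (A2), every selection of $M_F$ is monotone. If $C$ is open in $\mathbb R^n$, selections exist by (A1) and (A4).

We say that $(A,\varphi)$ *represents* $F$ if
$$GMEP(F,q,0)=GMEP(0,A+q,\varphi)$$
for every constant $q\in H$. Directly from the definitions, this means that
$$M_Fx=Ax+\partial\varphi(x),\quad\forall x\in C.\tag{2.2}$$

In the plane, $|K|$ is the area of $K$, and $h_K(v)=\max_{q\in K}\langle q,v\rangle$. A *convex body* is a compact convex set with nonempty interior. We put
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \operatorname{curl}m=\partial_1m_2-\partial_2m_1,\qquad(\operatorname{div}X)_i=\sum_j\partial_jX_{ij}.$$
Derivatives are understood as distributions, and mollifiers are nonnegative. Each $2\times2$ matrix has the form $\Sigma+\psi J$ with $\Sigma$ symmetric, and
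$$\det(\Sigma+\psi J)=\det\Sigma+\psi^2.\tag{2.3}$$
For a smooth mapping $m$, the matrix $Dm$ has $\psi=\frac12\operatorname{curl}m$. On an open convex set, $m$ is monotone exactly when $\Sigma\ge0$ everywhere.

The first four lemmas are known.

**Lemma 2.1** [1]. *A monotone mapping on an open subset of $\mathbb R^n$ is locally bounded and almost everywhere continuous.*

**Lemma 2.2** [7]. *Let $K\subset\mathbb R^n$ be compact and convex. A monotone mapping from a subset of $\mathbb R^n$ into $K$ extends to a monotone mapping from $\mathbb R^n$ into $K$.*

**Lemma 2.3** (Wulff's inequality; see [9]). *If $K\subset\mathbb R^2$ is a convex body and $\Omega$ is a bounded smooth domain with outer normal $\nu$, then*
$$2\sqrt{|K||\Omega|}\le\int_{\partial\Omega}h_K(\nu)\,ds.$$

**Lemma 2.4** [8]. *Let $\mathcal N$ be a nonempty compact convex subset of a locally convex space and let $\mathcal X$ be a convex set. Let $\Lambda:\mathcal N\times\mathcal X\to\mathbb R$ be affine in each variable and continuous in the first. If $\max_N\Lambda(N,X)\ge0$ for each $X$, then some $N$ satisfies $\Lambda(N,X)\ge0$ for all $X$.*

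The next lemma is a form of Minty's classical argument.

**Lemma 2.5.** *Let $F$ satisfy (A1)–(A4) on $C$ and let $m$ be a selection of $M_F$ defined on all of $C$. Then $q\in M_Fx$ if and only if*
$$\langle m(y)-q,y-x\rangle\ge0,\quad\forall y\in C.$$
*In particular, two such bifunctions whose operators have a common selection have the same operator.*

**Proof.** Necessity follows from (A2). Conversely, let $x_t=x+t(y-x)$ with $0<t<1$. The assumed inequality at $x_t$ gives
$$F(x_t,y)\ge(1-t)\langle m(x_t),y-x\rangle\ge(1-t)\langle q,y-x\rangle.$$
Now let $t\downarrow0$ and use (A3). ∎

**Lemma 2.6.** (a) *Let $U\subset\mathbb R^2$ be open and convex, and let $m:U\to\mathbb R^2$ be monotone with $\operatorname{curl}m=0$. Then there is a convex $\varphi:U\to\mathbb R$ with $m(x)\in\partial\varphi(x)$ for every $x\in U$.*

(b) *Let $\varphi:C\to\mathbb R$ be convex and let $\Gamma\subset C$ be a circle with unit tangent $\tau$. If $p$ is a continuous selection of $\partial\varphi$ on $\Gamma$, then $\int_\Gamma\langle p,\tau\rangle\,ds=0$.*

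**Proof.** (a) By Lemma 2.1 and the Poincaré lemma, $m=\nabla\varphi$ almost everywhere for a locally Lipschitz function $\varphi$. The mollifications of $\varphi$ have monotone gradients, so $\varphi$ is convex. For each $y\in U$, choose $y_k\to y$ such that $m(y_k)=\nabla\varphi(y_k)$ converges. Its limit $p(y)$ belongs to $\partial\varphi(y)$ and satisfies $\langle p(y)-m(x),y-x\rangle\ge0$ for all $x$. Lemma 2.5, applied to the bifunction $\varphi(y)-\varphi(x)$, gives $m(x)\in\partial\varphi(x)$.

(b) Sum the inequalities
$$\langle p(x_i),x_{i+1}-x_i\rangle\le\varphi(x_{i+1})-\varphi(x_i)\le\langle p(x_{i+1}),x_{i+1}-x_i\rangle$$
over a partition of $\Gamma$, and refine the partition. ∎

Let $\mathcal X$ be the convex cone of smooth compactly supported matrix fields $X=\Sigma+\psi J$ on $\mathbb R^2$ with $\Sigma$ symmetric and $\Sigma\ge0$. When $K$ is a disc, the following inequality reduces to Serre's inequality [13] for $\psi=0$, and to the sharp Sobolev inequality for $\Sigma=0$.

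**Lemma 2.7.** *For every convex body $K\subset\mathbb R^2$ and every $X\in\mathcal X$,*
$$2\Big(|K|\int\det X\,dx\Big)^{1/2}\le\int h_K(-\operatorname{div}X)\,dx.$$

**Proof.** Put $f=-\operatorname{div}X$ and fix $\varepsilon>0$. First, we write $f$ as a finite sum
$$f=\sum_jf_je_j,\qquad\sum_jh_K(e_j)\int f_j\le\int h_K(f)+\varepsilon,\tag{2.4}$$
where the $e_j$ are nonzero constant vectors and $0\le f_j\in C_c^\infty(\mathbb R^2)$.

To do so, take $0\le\chi\in C_c^\infty$ equal to $1$ on the support of $f$. Given $\eta>0$, split $\chi$ into finitely many smooth functions $\chi_j\ge0$, with points $x_j$ such that $\|f-f(x_j)\|\le\eta$ on the support of $\chi_j$. The remainder $r=f-\sum_j\chi_jf(x_j)$ satisfies $\|r\|\le\eta\chi$. If $u_1,u_2$ is the standard basis, then
$$f=\sum_j\chi_jf(x_j)+\sum_{i=1}^2\big[(\eta\chi+r_i)u_i+\eta\chi\,(-u_i)\big].$$
All scalar coefficients are nonnegative. Since $h_K$ is Lipschitz, this gives (2.4) for small $\eta$, after zero vectors are discarded.

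Next, we cancel the divergence by adding a positive semidefinite field. Put
$$t_j(x)=\int_0^\infty f_j(x-se_j)\,ds,\qquad Y=X+\sum_jt_j\,e_j\otimes e_j+\delta I,\quad\delta>0.$$
Each $t_j$ is smooth and nonnegative, and $\langle\nabla t_j,e_j\rangle=f_j$. Hence $\operatorname{div}Y=0$. Taking a stream function for each row, we obtain a smooth $P:\mathbb R^2\to\mathbb R^2$ with
$$Y=\begin{pmatrix}\partial_2P_2&-\partial_1P_2\\-\partial_2P_1&\partial_1P_1\end{pmatrix}=\operatorname{cof}DP.$$
Since $DP=J^{T}YJ$, we have $\langle DP\,\xi,\xi\rangle\ge\delta\|\xi\|^2$. Thus $P$ is an orientation preserving diffeomorphism onto its image. By (2.3), $\det DP=\det Y\ge\det X\ge0$.

Let $D$ be an open disc containing the supports of $X$ and of all $f_j$, and let $n$ be its outer normal. The domain $P(D)$ has area at least $\int\det X$. Its outer normal element is $(\operatorname{cof}DP)n\,ds=Yn\,ds$. Lemma 2.3 therefore gives
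$$2\Big(|K|\int\det X\Big)^{1/2}\le\int_{\partial D}h_K(Yn)\,ds.$$
On $\partial D$ we have $Yn=\delta n+\sum_jt_j\langle e_j,n\rangle e_j$. If $t_j(x)>0$ at $x\in\partial D$, then $x-se_j\in D$ for some $s>0$, and so $\langle e_j,n\rangle>0$. Sublinearity of $h_K$ and the divergence theorem now yield
$$\int_{\partial D}h_K(Yn)\,ds\le\delta\int_{\partial D}h_K(n)\,ds+\sum_jh_K(e_j)\int f_j.$$
Let $\delta\downarrow0$, use (2.4), and let $\varepsilon\downarrow0$. ∎

## 3. Main Results

**Theorem 3.1.** *Let $U\subset\mathbb R^2$ be nonempty, open and convex, let $K\subset\mathbb R^2$ be a convex body, and let $\omega$ be a distribution on $U$.*

(i) *$\omega$ is the curl of a monotone mapping $U\to K$ if and only if $\omega\in L^2(U)$ and*
$$\int_U\omega^2\,dx\le4|K|.\tag{3.1}$$

(ii) *If (3.1) is strict, this mapping can be chosen continuous.*

(iii) *$\omega$ is the curl of a monotone mapping $U\to\mathbb R^2$ if and only if $\omega\in L^2_{\rm loc}(U)$. In that case it is the curl of a continuous monotone mapping $U\to\mathbb R^2$.*

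**Proof.** First, we prove necessity in (i), by the usual area estimate for monotone mappings (compare [1]). Let $m:U\to K$ be monotone, and let $V$ be a bounded open convex set with closure in $U$. For small $\varepsilon$, the mollification $m_\varepsilon$ is smooth and monotone on $V$, with values in $K$. For $\delta>0$, the mapping $m_\varepsilon+\delta I$ is injective on $V$. By (2.3),
$$\frac14\int_V(\operatorname{curl}m_\varepsilon)^2\le\int_V\det(Dm_\varepsilon+\delta I)\le|K+\delta V|.$$
Let $\delta\downarrow0$, and then use weak compactness in $L^2(V)$ as $\varepsilon\downarrow0$. Exhausting $U$ gives (3.1). Together with Lemma 2.1, this also proves necessity in (iii).

Next, we prove sufficiency in (i). Extending $\omega$ by zero, we may assume $U=\mathbb R^2$. Let $\mathcal N$ be the set of measurable fields with values in $K$. It is convex and weak* compact in $L^\infty$. For $N\in\mathcal N$ and $X=\Sigma+\psi J\in\mathcal X$, put
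$$\Lambda(N,X)=-\int\langle N,\operatorname{div}X\rangle-\int\psi\omega.$$
Since $\det X\ge\psi^2$, Lemma 2.7 and (3.1) give
$$\max_{N\in\mathcal N}\Lambda(N,X)=\int h_K(-\operatorname{div}X)-\int\psi\omega\ge\big(2\sqrt{|K|}-\|\omega\|_2\big)\|\psi\|_2\ge0.$$
By Lemma 2.4, one field $N$ satisfies $\Lambda(N,X)\ge0$ for all $X\in\mathcal X$.

The choices $X=\pm\psi J$ show that $\operatorname{curl}N=\omega$. The choices $X=\chi\,\xi\otimes\xi$, with $\chi\ge0$ and $\xi$ constant, show that $\partial_\xi\langle N,\xi\rangle\ge0$. Hence every mollification of $N$ is monotone, and so $N$ is monotone on its set of Lebesgue points. Lemma 2.2 extends this restriction to a monotone mapping $\mathbb R^2\to K$ that equals $N$ almost everywhere. This proves (i).

For (ii), we again take $U=\mathbb R^2$, and we translate $K$ so that $0\in K$. Put $\eta=2\sqrt{|K|}-\|\omega\|_2>0$ and $g_0=\omega$. Choose mollifiers $\rho_k$ successively so that
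$$g_{k+1}=g_k-g_k*\rho_k\quad\text{satisfies}\quad\|g_{k+1}\|_2\le2^{-k-1}\eta.$$
The numbers $s_k=\|g_k\|_2/(2\sqrt{|K|})$ have sum at most $1$. By (i), there are monotone mappings $N_k:\mathbb R^2\to s_kK$ with curl $g_k$; we take $N_k=0$ if $s_k=0$. The series
$$B=\sum_{k\ge0}N_k*\rho_k$$
has smooth monotone terms and converges uniformly. Thus $B$ is continuous and monotone, its values lie in $K$, and $\operatorname{curl}B=\sum_k(g_k-g_{k+1})=\omega$.

Finally, let $\omega\in L^2_{\rm loc}(U)$. We use a gluing argument of the kind introduced by Hartman [11]. Exhaust $U$ by convex bodies $D_k$ with $D_k\subset\operatorname{int}D_{k+1}$. Put $\omega_1=\omega1_{D_2}$ and $\omega_k=\omega1_{D_{k+1}\setminus D_k}$ for $k\ge2$. By (ii), each $\omega_k$ is the curl of a bounded continuous monotone mapping $B_k$ on $\mathbb R^2$.

Fix $k\ge2$. On $\operatorname{int}D_k$ we have $B_k=\nabla g$, where $g$ is bounded, convex and $C^1$. Let $d$ be the distance to $D_{k-1}$, and choose $\delta>0$ with $\{d\le2\delta\}\subset\operatorname{int}D_k$. For large $a$, the convex $C^1$ function
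$$u=g-\sup g+ad^2$$
satisfies $u\le0$ on $D_{k-1}$ and $u\ge1$ where $\delta\le d\le2\delta$. Take a convex $C^1$ function $\theta$ with $\theta'=0$ on $(-\infty,0]$ and $\theta'=1$ on $[1,\infty)$. Define
$$\widetilde B_k=\begin{cases}\nabla(\theta\circ u),&d<2\delta,\\ B_k+a\nabla(d^2),&d>\delta.\end{cases}$$
The two formulas agree on the overlap. The mapping $\widetilde B_k$ is continuous and locally monotone, hence monotone, as one sees by subdividing segments. It has curl $\omega_k$ and vanishes on $D_{k-1}$. Therefore $B_1+\sum_{k\ge2}\widetilde B_k$ is a locally finite sum on $U$, and it proves (iii). ∎

We can now answer the question in the plane.

**Theorem 3.2.** *Let $U\subset\mathbb R^2$ be nonempty, open and convex, and let $F:U\times U\to\mathbb R$ satisfy (A1)–(A4). Then there are a continuous monotone mapping $B:U\to\mathbb R^2$ and a convex function $\varphi:U\to\mathbb R$ such that*
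$$M_Fx+Bx=\partial\varphi(x),\quad\forall x\in U.\tag{3.2}$$
*That is, $(-B,\varphi)$ represents $F$.*

**Proof.** Let $m$ be a selection of $M_F$. By Theorem 3.1(iii), $\operatorname{curl}m\in L^2_{\rm loc}(U)$. The same statement, applied to $-\operatorname{curl}m$, gives a continuous monotone $B$ with $\operatorname{curl}(m+B)=0$. By Lemma 2.6(a), $m+B$ is a selection of $\partial\varphi$ for some convex $\varphi$.

The two bifunctions
$$F(x,y)+\langle Bx,y-x\rangle\quad\text{and}\quad\varphi(y)-\varphi(x)\tag{3.3}$$
satisfy (A1)–(A4). Their operators are $M_F+B$ and $\partial\varphi$, and they share the selection $m+B$. Lemma 2.5 gives (3.2). ∎

In higher dimensions, no continuous mapping suffices, whatever its sign.

**Theorem 3.3.** *Let $\dim H\ge3$. There is a bifunction $F:H\times H\to\mathbb R$ satisfying (A1)–(A4) with the following property. If $C\subset H$ is convex with nonempty interior, then the restriction of $F$ to $C\times C$ is not represented by any pair $(A,\varphi)$ with $A$ continuous and $\varphi$ convex.*

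**Proof.** First, we construct a monotone mapping on $\mathbb R^3\setminus\{0\}$. For $(w,z)\in\mathbb R^2\times\mathbb R$, put
$$\Phi(w,z)=\sqrt{\|w\|^2+z^4},\qquad E_0(w,z)=\nabla\Phi(w,z)+\frac{z^2}{2\Phi^2}(Jw,0).$$
The mapping $E_0$ is smooth away from the origin. Suppose $z\ne0$, and write
$$\xi=w/z^2,\qquad r=\|\xi\|,\qquad\rho=\sqrt{1+r^2}.$$
Then $\Phi=z^2\rho$, and the second term of $E_0$ is $(J\xi/(2\rho^2),0)$.

For a direction $h=(a,b)$, put $p=a-2zb\xi$, so that the derivative of $\xi$ along $h$ is $p/z^2$. Let $p_1,p_2$ be the coordinates of $p$ in an orthonormal basis $e,Je$ with $\xi=re$. Differentiation gives
$$z^2\langle DE_0\,h,h\rangle=\frac{p_1^2}{\rho^3}+\frac{p_2^2}{\rho}+\frac{2z^2b^2}{\rho}-\frac{r^2p_1p_2}{\rho^4}-\frac{rzb\,p_2}{\rho^2}.\tag{3.4}$$
The first three terms come from $\Phi$. Since $r\le\rho$, the last two are bounded in absolute value by
$$\frac12\Big(\frac{p_1^2}{\rho^3}+\frac{p_2^2}{\rho}\Big)\quad\text{and}\quad\frac{p_2^2+z^2b^2}{2\rho},$$
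respectively. Thus (3.4) is nonnegative. By continuity, $\langle DE_0\,h,h\rangle\ge0$ also where $z=0$ and $w\neq0$. Integrating along segments that miss the origin, and approximating the other segments, we see that $E_0$ is monotone.

With $\sigma=\|w\|^2/\Phi^2\in[0,1]$, the $\mathbb R^2$-component of $E_0$ has squared norm $\sigma+\sigma(1-\sigma)/4\le1$. The last component has absolute value at most $2|z|$. On the circle $\|w\|=z^2$ at height $z\neq0$, with unit tangent $\tau=(Jw/\|w\|,0)$, we have
$$\langle E_0,\tau\rangle=\tfrac14.\tag{3.5}$$

Next, define
$$F_0(x,y)=\langle E_0(x),y-x\rangle\quad(x\ne0),\qquad F_0(0,(w,z))=\|w\|.$$
Conditions (A1) and (A4) are clear. Condition (A2) follows from the monotonicity of $E_0$ and from
$$F_0(0,y)+F_0(y,0)=\|w\|-\frac{\|w\|^2+2z^4}{\Phi}\le0,\quad y=(w,z)\ne0.$$
The bounds on the components of $E_0$ show that $F_0(\cdot,y)$ is upper semicontinuous, which implies (A3). They also give $|F_0(x,y)|\le(1+2\|x\|)\|y-x\|$.

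Identify $\mathbb R^3$ with a subspace of $H$, with orthogonal projection $\pi$. Let $\{a_j\}$ be a dense sequence of distinct points of $\mathbb R^3$, and put
$$c_j=\frac{2^{-j}}{1+\|a_j\|},\qquad F(x,y)=\sum_jc_jF_0(\pi x-a_j,\pi y-a_j).$$
The series converges uniformly on bounded sets. Hence $F(\cdot,y)$ is upper semicontinuous, $F(x,\cdot)$ is continuous and convex, and (A1)–(A4) hold. If $\pi x\notin\{a_j\}$, then $F(x,y)=\langle E(x),y-x\rangle$, where
$$E(x)=\sum_jc_jE_0(\pi x-a_j).$$

Now suppose that (2.2) holds on $C$ with $A$ continuous. Choose $x_0\in\operatorname{int}C$ with $\pi x_0=a_k$ for some $k$, and consider the circles
$$\Gamma_z=x_0+\{(w,z):\|w\|=z^2\}.$$
We let $z\downarrow0$ through values for which $\pi\Gamma_z$ contains no $a_j$; only countably many values are excluded. On $\Gamma_z$, the mapping $E-A$ is a continuous selection of $\partial\varphi$. By Lemma 2.6(b), the mean of $\langle E-A,\tau\rangle$ over $\Gamma_z$ is zero.

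On the other hand, the $k$th term of $E$ contributes $c_k/4$ to this mean, by (3.5). The remaining terms, together with $-A$, converge uniformly on $\Gamma_z$ to a constant vector as $z\downarrow0$. Since $\tau$ has mean zero, their contribution tends to zero. Hence $c_k=0$, a contradiction. ∎

The sign of the mapping in Theorem 3.2 cannot be reversed.

**Example 3.4.** On $U=\mathbb R\times(0,\infty)$, let
$$F((s,t),(s',t'))=t\,s'_+-t'\,s_+,\qquad s_+=\max\{s,0\}.$$
This bifunction satisfies (A1)–(A4), and
$$M_F(s,t)=\begin{cases}\{(0,0)\},&s<0,\\ [0,t]\times\{0\},&s=0,\\ \{(t,-s)\},&s>0.\end{cases}$$
Identity (3.2) holds with $B(s,t)=(s_+,t+2s_+)$ and $\varphi(s,t)=\frac12(s_++t)^2$.

However, no pair $(A,\varphi)$ with $A$ monotone represents $F$. Suppose one does. On each of the regions $s>0$ and $s<0$, the function $\varphi$ is differentiable and $\langle M_Fx-M_Fy,x-y\rangle=0$. As $A$ and $\nabla\varphi$ are both monotone, $\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle=0$ there. So $\varphi$ is affine on each region, and $\partial\varphi(0,t)$ does not depend on $t$. This contradicts (2.2), because $M_F(0,t)$ has length $t$.

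These results determine both dimension thresholds.

**Corollary 3.5.** *Let $H\ne\{0\}$, and consider all bifunctions satisfying (A1)–(A4) on open convex subsets of $H$. They are all represented by pairs $(A,\varphi)$ with $A$ continuous if and only if $\dim H\le2$. They are all represented by pairs with $A$ continuous and monotone if and only if $\dim H=1$.*

**Proof.** In dimension one, a selection of $M_F$ is nondecreasing, so it is a selection of the subdifferential of its primitive. Lemma 2.5 gives a representation with $A=0$. The other cases are Theorem 3.2, Theorem 3.3 and Example 3.4. ∎

A single pair $(B,\varphi)$ serves for all constraint sets and all additional terms.

**Corollary 3.6.** *Let $U,F,B,\varphi$ be as in Theorem 3.2. For every nonempty convex $C\subset U$, every mapping $B_0:C\to\mathbb R^2$ and every convex $\varphi_0:C\to\mathbb R$, the problems posed on $C$ satisfy*
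$$GMEP(F,B_0,\varphi_0)=GMEP(0,B_0-B,\varphi_0+\varphi).$$

**Proof.** The functions $F(p,\cdot)$ and $\varphi$ are finite and convex on the open set $U\supset C$. By the subdifferential sum rule [12, Theorem 23.8], the two problems read
$$-B_0p\in M_Fp+\partial\varphi_0(p)\quad\text{and}\quad Bp-B_0p\in\partial\varphi(p)+\partial\varphi_0(p),$$
where $M_F$ and $\partial\varphi$ are taken relative to $U$. They coincide by (3.2). ∎

Replacing $B_0$ by $B_0+(I-x)/r$ shows that the resolvents coincide as well. Thus, for such data, the implicit steps of the algorithm in [10] are mixed variational inequalities with continuous mappings.

If $F$ is given only on a closed set, a Lipschitz condition lets us reach the boundary, with an optimal bound on $B$.

**Corollary 3.7.** *Let $C\subset\mathbb R^2$ be nonempty, closed and convex. Let $F$ satisfy (A1)–(A4) on $C$, and assume that every $F(x,\cdot)$ is $L$-Lipschitz, where $L>0$. For each $\varepsilon>0$, there are a continuous monotone $B:C\to\mathbb R^2$ and a convex $(2L+\varepsilon)$-Lipschitz $\varphi:C\to\mathbb R$ such that $(-B,\varphi)$ represents $F$ and*
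$$\sup_C\|B\|\le L+\varepsilon.$$
*In this bound, $L$ cannot be replaced by $cL$ with $c<1$.*

**Proof.** Each $F(x,\cdot)$ has a convex $L$-Lipschitz extension to $\mathbb R^2$. Hence $M_F$ has a selection $m$ on $C$ with $\|m\|\le L$. By Lemma 2.2, $m$ extends to a monotone mapping on $\mathbb R^2$ with the same bound. Theorem 3.1(i) gives
$$\int(\operatorname{curl}m)^2\le4\pi L^2<4\pi(L+\varepsilon)^2.$$
By Theorem 3.1(ii), there is a continuous monotone $B$ with $\|B\|\le L+\varepsilon$ and $\operatorname{curl}(m+B)=0$. Lemma 2.6(a) makes $m+B$ a selection of $\partial\varphi$ for a convex function $\varphi$, which is therefore $(2L+\varepsilon)$-Lipschitz. Now apply Lemma 2.5 to the bifunctions (3.3) restricted to $C$.

For optimality, let $C$ be the closed unit disc and let $F(x,y)=L\langle Jx,y-x\rangle$. In any representation $(-B,\varphi)$ with $B$ continuous, $LJx+Bx$ is a continuous selection of $\partial\varphi$. By Lemma 2.6(b), the mean of $\langle B,\tau\rangle$ on the counterclockwise unit circle is $-L$. Hence $\sup_C\|B\|\ge L$. ∎
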